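# FedDict: Polynomial-Time Personalized Federated Learning with Norm-Bounded Sparse Residuals in an Unknown Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared $k$-dimensional representation with an $s$-sparse residual per client promises personalization from about $k+s\log d$ local samples in dimension $d$. Existing guarantees for this architecture assume that the sparsifying coordinates are known. We let the residuals be sparse in an unknown dictionary of $N$ atoms and propose FedDict, which competes with the best representation and dictionary without recovering either. We assume a convex, smooth, Lipschitz loss, inputs with bounded second moments, sub-Gaussian atoms, and norm-bounded coefficients. The clients are otherwise arbitrary. For every fixed $\delta\in(0,1]$, FedDict reaches average excess risk $\varepsilon$ from
$$O\big((k+(s/\varepsilon)^{\delta}s\log N)/\varepsilon^2+\log^2N\big)$$
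samples per client. Its running time and number of training clients are $(ds/\varepsilon)^{O(1)}N^{O(1/\delta)}$. For statistical query protocols and $\delta<1/40$, we show that an exponent of order $1/\delta$ is necessary on some overcomplete dictionaries, even with noiseless Gaussian data and residuals orthogonal to the representation.

## 1 Introduction

Personalized federated learning uses many clients to reduce the data that each one needs. A standard design shares a low-dimensional representation and keeps the prediction heads local (Collins et al., 2021). FedORS (Anonymous, 2027) adds a sparse local residual, orthogonal to the representation, and obtains a per-round sample size of $O(s\log d+k+\log n)$.

That guarantee requires sparsity in the input coordinates, at every iterate of the algorithm. The architecture itself points away from those coordinates. If the representation $B$ is generic and $s\le k$, no nonzero $s$-sparse vector is orthogonal to it. The projection step of FedORS produces vectors that are sparse in the columns of $I-BB^\top$, a dictionary that depends on the unknown $B$. In the neural version, the residual has its own trainable first layer. We therefore ask whether a sample size near $k+s\log N$ remains attainable when the $N$ directions used by the residuals are unknown.

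The obstacle is computational. Fitting the dictionary is a nonconvex problem (Maurer et al., 2013). The convex relaxation of Hazan & Ma (2016) needs no generative model, but at polynomial cost it loses a factor $N^{\Omega(1)}$. The method of Bhaskara & Tai (2019) replaces $s$ by $s^2$ and needs fully observed signals. Here each client holds too few samples to estimate its own parameter.

We propose FedDict, which learns an adaptation rule directly. A client reads its samples in order and updates its predictor after each one. The server trains these updates until each new gradient is nearly uncorrelated with certain products of earlier gradients. The sum of the gradients is then small in every direction, including those of the unknown atoms. The products live in a space of dimension $d^{p-1}$, where $p$ may be of order $\log N$. We show that a client can rerun the rule with a few samples replaced, and that this lets the server find the polynomially many directions that matter.

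We make three contributions.

- **Personalization with an unknown dictionary.** Under the assumptions in the abstract and at constant accuracy, $O(k+s^{1+\delta}\log N+\log^2N)$ local samples suffice at polynomial cost. We need no incoherence, independent coefficients, isotropy, task diversity, realizability or warm start. To our knowledge, no earlier polynomial-time method attains a nearly linear dependence on $s$ together with a polylogarithmic dependence on $N$ in this generality.
- **A trade-off between samples and cost.** At constant accuracy and for each even $p$, $O(k+spN^{2/p}+p^2)$ samples suffice at cost $(dN)^{O(1)}(2s)^{O(p)}$. The guarantee extends to bounded nonlinear atoms in a known finite-dimensional function space, when the clients' input densities are bounded.
- **A matching lower bound.** For statistical query protocols, a class that contains FedDict, the exponent in this trade-off is optimal up to a constant factor in the parameter range of Section 5.

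## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes absolute constants. Constants in exponents are also absolute.

### 2.2 Personalized Federated Learning Problem

A client is a distribution $P$ of pairs $(x,y)$ with $x\in\mathbb R^d$. Clients are drawn independently from an unknown population $\Pi$, and each holds i.i.d. samples from its own $P$. The risk of $\theta$ on client $P$ is
$$\mathcal L_P(\theta)=\mathbb E_P\,\ell(\langle\theta,x\rangle,y).$$
Training produces an *adaptation rule*, which maps $m$ samples from a new client to a predictor $\hat\theta$. Unsubscripted expectations are over a new client and its samples, with the rule fixed.

The *cost* of a method is the number of training clients plus the number of arithmetic operations in training and adaptation. Evaluating the loss derivative counts as one operation, and eigendecompositions take polynomial time.

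## 3 Linear FedDict

### 3.1 Linear formulation

We compare against personalized predictors
$$\theta_P=Bw_P+Da_P. \tag{3.1}$$
Here $B\in\mathbb R^{d\times k}$ has orthonormal columns, and $D\in\mathbb R^{d\times N}$ has columns $d_1,\dots,d_N$, called atoms. The head $w_P$ and the coefficients $a_P$ are arbitrary measurable functions of the client. Put
$$r_w^2=\mathbb E\|w_P\|^2,\qquad r_a^2=\mathbb E\|a_P\|_1^2.$$
If every $a_P$ is $s$-sparse and $\mathbb E\|a_P\|^2\le1$, then $r_a\le\sqrt s$. The FedORS model has $D=I$. We do not assume that (3.1) generates the labels.

### 3.2 Linear FedDict algorithm

The rule consists of maps $F_1,\dots,F_m$, where $F_t\in\mathbb R^d$ is a function of the client's first $t-1$ samples. With $\ell'$ the derivative in the first argument, define
$$\lambda_t=\ell'(\langle F_t,x_t\rangle,y_t),\qquad g_t=\lambda_tx_t,\qquad \hat\theta=\frac1m\sum_{t=1}^mF_t.$$
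The algorithm takes an even degree $p$ and a tolerance $\eta$. It sets $\beta=\eta/4$ and $\gamma=\beta^2/(3p^2)$.

**Features.** Fix $q<t$. Matrices $A_1,\dots,A_q$ with orthonormal rows define multilinear maps by $\phi_0=1$ and
$$\psi_j(v_1,\dots,v_j)=\phi_{j-1}(v_1,\dots,v_{j-1})\otimes v_j,\qquad \phi_j=A_j\psi_j.$$
The associated feature vector is
$$h=\binom{t-1}{q}^{-1}\sum_{l_1<\dots<l_q<t}\phi_q(g_{l_1},\dots,g_{l_q}). \tag{3.2}$$
The sum equals $h_{t-1,q}$ in the recursion
$$h_{l,j}=h_{l-1,j}+A_j(h_{l-1,j-1}\otimes g_l),\qquad h_{l,0}=1,\qquad h_{0,j}=0\ \ (j\ge1).$$
The next two steps choose $A_1,\dots,A_q$ in order.

**Client update.** To help choose $A_j$, a training client draws a uniform subset $S=\{l_1<\dots<l_q\}$ of $[t-1]$. It runs the current rule on $t$ samples and forms
$$Z_j=\Big(\prod_{l\in S}\lambda_l\Big)\,\psi_j(x_{l_1},\dots,x_{l_j})\,g_t^\top.$$
It then replaces the samples at positions $l_1,\dots,l_j$ and $t$ by unused ones. Rerunning the rule with the same $S$, and recomputing every $\lambda_l$, gives $Z_j'$. The client reports $Z_jZ_j'^\top$. This uses at most $2m$ samples.

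**Server update.** The server estimates $M_j=\mathbb E Z_jZ_j'^\top$ to Frobenius error $\gamma$ and symmetrizes the estimate. The rows of $A_j$ are orthonormal eigenvectors of the estimate, one for each eigenvalue above $2\gamma$, counted with multiplicity. If there are none, the subsequent features vanish.

**Algorithm 1 (Linear FedDict).** Every estimate is an average over fresh clients. For $t=1,\dots,m$, set $F_t=0$ and proceed as follows.

1. Estimate $\mathbb E\langle g_t,F_t\rangle$ to error $\beta$. If the estimate exceeds $2\beta$, set $F_t\leftarrow(1-\beta^3/4)F_t$ and repeat this step.
2. For each $q\in\{1,p-1\}$ with $q<t$, build $h$ as above. Estimate $G=\mathbb E g_th^\top$ by $\hat G$ to Frobenius error $\beta$. If $\|\hat G\|_F>2\beta$, set
$$F_t\leftarrow F_t-\frac{\beta}{2}\,\frac{\hat Gh}{\|\hat G\|_F}$$
and return to step 1.
3. Freeze $F_t$. Also freeze it if more than $8/\beta^4$ updates have been made.

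### 3.3 Theoretical analysis

**Definition 1 (Admissible dictionary).** *A dictionary is admissible if $\|d_j\|\le1$ and $\mathbb E_P\exp(\langle d_j,x\rangle^2/4)\le2$ for every atom and every client.*

**Assumption 1 (Second moments).** *Every client satisfies $\mathbb E_Pxx^\top\preceq I$.*

**Assumption 2 (Loss).** *For every $y$, the function $\ell(\cdot,y)$ is nonnegative, convex and differentiable. Its derivative is 1-Lipschitz and takes values in $[-1,1]$. Moreover, $\mathbb E\,\ell(0,y)\le1$.*

The logistic loss satisfies Assumption 2. Under the sub-Gaussian input assumption of FedORS, Assumption 1 holds and every dictionary with columns of norm at most one is admissible.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $p\ge2$ be even, $m\ge p^2$ and $\eta\in(0,1)$. Algorithm 1 has cost $(dm/\eta)^{O(1)}$. With probability at least $0.99$, its output satisfies*
$$\mathbb E\mathcal L_P(\hat\theta)\le\mathbb E\mathcal L_P(\theta_P)+\eta+r_w\sqrt{k\Big(\frac1m+\eta\Big)}+Cr_aN^{1/p}\Big(\sqrt{\frac pm}+\eta^{1/p}\Big) \tag{3.3}$$
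*simultaneously for all $k$, $N$ and all comparators (3.1) with an admissible dictionary.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $k,s\ge1$, $N\ge2$ and $0<\varepsilon\le1/2$. For every even $p\ge2$,*
$$m=O\big((k+spN^{2/p})/\varepsilon^2+p^2\big)\quad\text{and cost}\quad(dN)^{O(1)}(s/\varepsilon)^{O(p)}$$
*suffice, with probability $0.99$, for excess risk $\varepsilon$ against all admissible comparators with $r_w\le1$ and $r_a\le\sqrt s$. In particular:*

1. *For fixed $\delta\in(0,1]$, the sample size $O\big((k+(s/\varepsilon)^\delta s\log N)/\varepsilon^2+\log^2N\big)$ suffices at cost $(ds/\varepsilon)^{O(1)}N^{O(1/\delta)}$.*
2. *The sample size $O\big((k+s\log N)/\varepsilon^2+\log^2N\big)$ suffices at cost $d^{O(1)}N^{O(\log(s/\varepsilon))}$.*

**Sample efficiency.** A client that is given $B$ and $D$ obtains the sample size $O((k+s\log N)/\varepsilon^2)$ from standard online methods. Part 1 comes within a factor $(s/\varepsilon)^\delta$ and an additive $\log^2N$ of this bound. The exponent of $d$ in the cost does not depend on $p$. Thus, if $N$ is polynomial in $d$ and $k,s,1/\varepsilon$ are polylogarithmic, then polylogarithmically many local samples suffice at polynomial cost.

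### 3.4 Participating clients and squared error

Theorem 1 concerns new clients. It also applies to a fixed collection of participants.

**Corollary 2.** *Let $n_0$ be the bound on the number of training clients in Theorem 1. Fix any $n\ge100n_0^2$ clients satisfying its assumptions, each with $3m$ samples. With probability at least $0.98$, one can attain (3.3) with $\Pi$ uniform on these clients.*

For regression, let $[\cdot]_Y$ denote clipping to $[-Y,Y]$.

**Corollary 3.** *Let Assumption 1 hold, with $\mathbb Ey^2\le4$. Fix $Y\ge1$ and put $\omega=\|y-[y]_Y\|_{L_2}$. With the sample size, cost and probability of Corollary 1, one can attain*
$$\big\|[\langle\hat\theta,x\rangle]_Y-y\big\|_{L_2}\le\big\|\langle\theta_P,x\rangle-y\big\|_{L_2}+2\omega+2\sqrt{Y\varepsilon}$$
*against the same comparators, where $(x,y)$ is a test sample from the new client.*

In the FedORS model with heads and residuals of norm at most one, take $Y=O(\sqrt{\log(1/\varepsilon)})$. The mean squared prediction error is then $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. This uses sparsity of the true residuals and no condition on the iterates.

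## 4 Generalizing FedDict to Nonlinear Models

Tail bounds are needed only along the atoms, which permits heavy-tailed nonlinear features. Let $\mu$ be a probability measure on an arbitrary input space. Let $\mathcal F\subset L_2(\mu)$ be a $d$-dimensional space with a known orthonormal basis $\Phi$.

**Corollary 4.** *Let Assumption 2 hold, and suppose every client's input density with respect to $\mu$ is at most $c_0$. Run FedDict on $x=\Phi/\sqrt{c_0}$. Then Theorem 1 holds, with $r_w$ and $r_a$ multiplied by $\sqrt{c_0}$, against all predictors*
$$\sum_{i=1}^k w_{P,i}\,b_i+\sum_{j=1}^N a_{P,j}\,f_j,$$
*where the $b_i\in\mathcal F$ are orthonormal and the $f_j\in\mathcal F$ satisfy $|f_j|\le1$.*

On a domain of $d$ points, the unknown atoms can be any functions bounded by one.

## 5 Lower Bound

**Definition 2 (Statistical query protocol).** *A protocol adaptively asks for the population means of $J$ measurable functions from a client's dataset, of any size, to $[-1,1]$. Each answer is accurate to $\tau$. The protocol then outputs any rule mapping $m$ labeled samples and a test input to a prediction. Its query cost is $J/\tau^2$.*

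This models a server that sees only approximate averages over clients. FedDict averages statistics with polynomially bounded second moments. Truncating them makes it such a protocol, with the cost bounds above.

**Theorem 2.** *Let $s$ be a sufficiently large integer, $p\ge32$ an even integer, and $\Gamma\ge1$ an integer with $\Gamma p\le s^{1/20}$. Put*
$$k=s,\qquad d=s(1+\Gamma p),\qquad N=s(6\Gamma)^p.$$
*There is a family of populations with $x\sim\mathcal N(0,I)$ and $y=\langle Bw_P+Da_P,x\rangle$, in which $D$ is admissible, $B^\top D=0$, every $a_P$ is $s$-sparse, and $\mathbb E\|w_P\|^2,\mathbb E\|a_P\|^2\le1$, such that the following holds.*

*Take any protocol with $m\le\Gamma sp/2$ and query cost at most $s^{p/8}/100$. For some population in the family and some valid answers, its mean squared prediction error is at least $1/10$ with probability at least $0.15$.*

**Tightness.** Suppose also that $(6\Gamma)^p\ge s$ and that $\Gamma$ exceeds a large constant. These populations have $\mathbb Ey^2=1$ and $\mathbb Ey^4\le9$, so $\omega\le3/Y$. Apply Corollary 3 with degree $8p$ and suitable constants $Y,\varepsilon$. Since $N^{1/(4p)}\le\sqrt{6\Gamma}$, it gives error below $1/10$ from $O(sp\sqrt\Gamma)\le\Gamma sp/2$ samples, at cost $s^{O(p)}$. The optimal query cost at this sample size is therefore
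$$s^{\Theta(p)}=N^{\Theta(\log s/\log\Gamma)}.$$

For fixed $\delta<1/40$, take $\Gamma=\lceil s^{2\delta}\rceil$ and $p=2\lceil1/(2\delta)\rceil$. For large $s$ we have $d\le N\le s^4$. Any sample size $O(k+s^{1+\delta}\log N+\log^2N)$ then requires query cost at least $N^{1/(32\delta)}/100$. Since $\delta$ can be arbitrarily small, no protocol of query cost $(dN)^{O(1)}$ attains the sample size $(k+s)\,\mathrm{polylog}(dN)$ on all these families.

## 6 Conclusion

For norm-bounded residuals under our assumptions, polynomially many clients can almost remove the local sample cost of an unknown dictionary. A small polynomial overhead in $s$ is unavoidable for statistical query protocols of polynomial cost. Our guarantees concern average prediction risk. They do not give the parameter recovery or geometric convergence studied for FedORS, and the polynomial in the cost has high degree. We have not evaluated the method experimentally.

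## A Related Work

**Personalized and multi-task learning.** Pal et al. (2022) recover low-rank plus sparse parameters in known coordinates, assuming Gaussian inputs, incoherence and a warm start. Bullins et al. (2019) give efficient algorithms for competing with a shared linear representation. Maurer et al. (2013) study tasks that are sparse in a learned dictionary and bound the risk of a nonconvex empirical minimizer. Kong et al. (2020) study mixtures of regressions, in which each task uses a single atom.

**Dictionary learning.** Recovery algorithms such as that of Barak et al. (2015) restrict the distribution of the coefficients. The closest work is Hazan & Ma (2016). For dictionaries with bounded entries and entrywise absolute error, they obtain codes of length $\tilde O(r_a^2N^{1/p}/\varepsilon^2)$. They use $d^{O(p)}$ training signals and a running time with exponent $O(p^2)$. The idea of trading degree against a root of $N$ in improper dictionary learning is theirs. We remove the degree from the exponent of $d$ and allow each client its own input distribution. Bhaskara & Tai (2019) obtain sparsity $O(s^2/\varepsilon^4)$ in polynomial time from fully observed signals with bounded coefficients.

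**Techniques.** Compressing a high-order tensor one factor at a time appears in Liu & Li (2022), Diakonikolas & Kane (2024), Bakshi et al. (2025) and arXiv:2612.50967. Our tensor has signed weights, need not have low rank, and is built from adaptively generated gradients. We control it by resampling a prefix, following Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). The outer loop is multiaccuracy boosting (Hébert-Johnson et al., 2018), whose link to loss minimization is developed by Gopalan et al. (2023). Lemma 3 uses the barrier method of Marcus et al. (2022). The lower bound builds on Gaussian moment matching (Diakonikolas et al., 2017; 2023).

## B Proofs

We repeatedly use a form of Bessel's inequality. For random vectors $\psi$ and $z$,
$$\mathbb E\psi\psi^\top\preceq I\quad\Longrightarrow\quad\|\mathbb E\psi z^\top\|_F^2\le\mathbb E\|z\|^2. \tag{B.1}$$
Indeed, Cauchy–Schwarz gives $(\mathbb E\langle u,\psi\rangle z_i)^2\le\mathbb Ez_i^2$ for every unit $u$. Maximize over $u$ and sum over $i$. The conditional version follows in the same way.

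### B.1 Key Lemmas

Lemma 1 shows that the compressed features capture every product test. Lemma 2 shows that training passes these tests. Lemma 3 converts them into a moment bound.

**Lemma 1.** *Fix $q<t$ and the current rule. Suppose each $M_j$ is estimated to error $\gamma$. Then every $A_j$ has at most $1/\gamma$ rows, and $\mathbb Ehh^\top\preceq I$. Moreover, for every $\|u\|\le1$ and a uniform $q$-subset $S$ of $[t-1]$,*
$$\Big\|\mathbb E\Big[g_t\prod_{l\in S}\langle u,g_l\rangle\Big]\Big\|\le\|G\|_F+q\sqrt{3\gamma}.$$

**Proof of Lemma 1.** Write $v_j=x_{l_j}$, and evaluate $\psi_j,\phi_j$ at $(v_1,\dots,v_j)$. Let $\mathcal G_j$ be generated by $P$, $S$ and the samples at positions in $[t-1]\setminus\{l_1,\dots,l_j\}$.

Given $\mathcal G_j$, the vectors $v_1,\dots,v_j$ are independent inputs from $P$. The vector $\psi_j$ is a fixed contraction applied to their tensor product. Assumption 1 gives
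$$\mathbb E[\psi_j\psi_j^\top\mid\mathcal G_j]\preceq I. \tag{B.2}$$

Put $z=g_t\prod_{l\in S}\lambda_l$, so that $Z_j=\psi_jz^\top$. Let $\bar z$ be the conditional mean of $z$ given $P$, $S$ and the first $t-1$ samples. Since $z$ is $x_t$ times a scalar in $[-1,1]$, (B.1) gives $\|\bar z\|\le1$. Define
$$H_j=\mathbb E[Z_j\mid\mathcal G_j]=\mathbb E[\psi_j\bar z^\top\mid\mathcal G_j].$$
By (B.1) and (B.2), $\|H_j\|_F\le1$.

The matrices $Z_j$ and $Z_j'$ are i.i.d. given $\mathcal G_j$. Hence $M_j=\mathbb EH_jH_j^\top$ is positive semidefinite with trace at most one. Every retained eigenvector $a$ has $a^\top M_ja>\gamma$, so there are at most $1/\gamma$ of them. Also,
$$A_j\zeta=0,\ \|\zeta\|\le1\quad\Longrightarrow\quad\zeta^\top M_j\zeta\le3\gamma. \tag{B.3}$$

By multilinearity, $h$ is the average over $S$ of $\phi_q\prod_{l\in S}\lambda_l$. Thus $G=\mathbb Ez\phi_q^\top$. Jensen's inequality and (B.2) give $\mathbb Ehh^\top\preceq I$.

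Now define deterministic vectors of norm at most one by $\alpha_0=1$ and
$$\alpha_j=A_j(\alpha_{j-1}\otimes u),\qquad\zeta_j=(I-A_j^\top A_j)(\alpha_{j-1}\otimes u).$$
They satisfy
$$\langle\alpha_{j-1},\phi_{j-1}\rangle\langle u,v_j\rangle=\langle\alpha_j,\phi_j\rangle+\langle\zeta_j,\psi_j\rangle.$$
With $\pi_j=\prod_{i>j}\langle u,v_i\rangle$, telescoping gives
$$\prod_{j=1}^q\langle u,v_j\rangle=\langle\alpha_q,\phi_q\rangle+\sum_{j=1}^q\langle\zeta_j,\psi_j\rangle\pi_j.$$
Multiply by $z$ and take expectations. Since $\pi_j$ is $\mathcal G_j$-measurable,
$$\mathbb E\Big[g_t\prod_{l\in S}\langle u,g_l\rangle\Big]=G\alpha_q+\sum_{j=1}^q\mathbb E[\pi_jH_j^\top\zeta_j].$$
Conditional independence and Assumption 1 give $\mathbb E\pi_j^2\le1$. By Cauchy–Schwarz and (B.3), each term of the sum has norm at most $(\zeta_j^\top M_j\zeta_j)^{1/2}\le\sqrt{3\gamma}$. □

**Lemma 2.** *At cost $(dm/\eta)^{O(1)}$ and with probability at least $0.99$, Algorithm 1 returns a rule such that*
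$$\mathbb E\langle g_t,F_t\rangle\le\eta,\qquad\Big|\mathbb E\Big[\langle u,g_t\rangle\prod_{l\in S}\langle u,g_l\rangle\Big]\Big|\le\eta. \tag{B.4}$$
*The first bound holds for every $t$. The second holds for every $t$, every $\|u\|\le1$ and every $q\in\{1,p-1\}$ with $q<t$, where $S$ is a uniform $q$-subset of $[t-1]$.*

**Proof of Lemma 2.** First suppose that all estimates have their stated accuracy. Fix $t$, and let $L(F)=\mathbb E\ell(\langle F,x_t\rangle,y_t)$. Given $P$, the input $x_t$ is independent of the first $t-1$ samples. For any square-integrable function $H$ of those samples, Assumptions 1 and 2 therefore give
$$L(F_t+H)\le L(F_t)+\mathbb E\langle g_t,H\rangle+\tfrac12\mathbb E\|H\|^2.$$

Consider the potential $L(F_t)+\frac\beta2\|F_t\|_{L_2}$. It is nonnegative and initially at most one. While it is at most one, $\|F_t\|_{L_2}\le2/\beta$.

An update in step 1 occurs only if $\mathbb E\langle g_t,F_t\rangle>\beta$. It does not increase the norm, and it changes $L$ by at most
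$$-\frac{\beta^4}{4}+\frac12\cdot\frac{\beta^6}{16}\cdot\frac4{\beta^2}=-\frac{\beta^4}{8}.$$

For an update in step 2, put $H=\hat Gh/\|\hat G\|_F$. Lemma 1 gives $\|H\|_{L_2}\le1$, and
$$\mathbb E\langle g_t,H\rangle=\frac{\langle G,\hat G\rangle}{\|\hat G\|_F}\ge\|\hat G\|_F-\beta>\beta.$$
The potential changes by at most $-\beta^2/2+\beta^2/8+\beta^2/4=-\beta^2/8$.

There are thus at most $8/\beta^4$ updates. At termination, $\mathbb E\langle g_t,F_t\rangle\le3\beta$ and $\|G\|_F\le3\beta$ for each relevant $q$. Since $q\sqrt{3\gamma}\le\beta$, Lemma 1 yields (B.4).

It remains to obtain the estimates. There are $O(mp/\beta^4)$ of them. Condition on a history in which all earlier estimates were accurate. Then
$$\mathbb E\langle g_t,F_t\rangle^2\le\frac4{\beta^2},\qquad\mathbb E\|g_th^\top\|_F^2\le\frac d\gamma,\qquad\mathbb E\|Z_jZ_j'^\top\|_F^2\le\frac{d^4}{\gamma^2}.$$
For the last bound, use $\|Z_jZ_j'^\top\|_F\le\|x_t\|\|x_t'\|\|\psi_j\|\|\psi_j'\|$. The four factors are independent given $(P,S)$, and $\psi_j$ has dimension at most $d/\gamma$.

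Chebyshev's inequality and a union bound show that $(dm/\eta)^{O(1)}$ fresh clients make all estimates accurate with probability $0.99$. Each $F_t$ is a sum of at most $8/\beta^4+1$ linear images of features (3.2). The gradients $g_1,g_2,\dots$ are computed once, in order, and the features follow from the stated recursion. The operation count is therefore also $(dm/\eta)^{O(1)}$. A run that exceeds this budget is stopped. □

For $c\in\mathbb R^m$, write $\bar c=\frac1m\sum_lc_l$ and
$$U_p(c)=\binom mp^{-1}\sum_{|S|=p}\prod_{l\in S}c_l.$$

**Lemma 3.** *Let $2\le p\le m$ with $p$ even. Put $v=\frac1m\sum_lc_l^2$, $M=\max_l|c_l|$ and $\Delta=3\sqrt{vp/m}+4pM/m$. Then*
$$\bar c^{\,p}\le2^pU_p(c)+(8\Delta)^p.$$

**Proof of Lemma 3.** We first prove a barrier step. Let $f$ be a real-rooted polynomial of degree at least two, with roots $\rho_i<R$. Suppose $\kappa>0$ and $\kappa f'(R)/f(R)\le1$. We claim that the roots of $f'$ lie below $R-\kappa$ and that $\kappa f''(R-\kappa)/f'(R-\kappa)\le1$.

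The numbers $w_i=\kappa/(R-\rho_i)$ are positive and sum to at most one, so each is less than one. Thus $R-\kappa$ exceeds all roots of $f$, and hence all roots of $f'$. Put $\xi_i=w_i/(1-w_i)=\kappa/(R-\kappa-\rho_i)$. Cauchy–Schwarz gives
$$\Big(\sum_i\xi_i\Big)^2\le\sum_i\frac{\xi_i^2}{w_i}=\sum_i\xi_i(1+\xi_i).$$
The claim follows from
$$\kappa\,\frac{f''(R-\kappa)}{f'(R-\kappa)}=\frac{(\sum_i\xi_i)^2-\sum_i\xi_i^2}{\sum_i\xi_i}\le1.$$

Now assume $M>0$, since otherwise there is nothing to prove. Set $\rho_l=\bar c-c_l$, so that
$$\sum_l\rho_l=0,\qquad\sum_l\rho_l^2\le mv,\qquad|\rho_l|\le2M.$$
Let $f(X)=\prod_l(X-\rho_l)$ and $\Psi=(p!/m!)f^{(m-p)}$. The polynomial $\Psi$ is monic and real-rooted of degree $p$, and $\Psi(\bar c)=U_p(c)$.

Take $R=\sqrt{vm/p}+4M$. For $|\rho|\le R/2$ we have $1/(R-\rho)\le1/R+\rho/R^2+2\rho^2/R^3$. Hence
$$\frac{f'(R)}{f(R)}\le\frac mR\Big(1+\frac{2v}{R^2}\Big)=:\frac1\kappa,\qquad R-\frac{2v}R\le m\kappa\le R.$$
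After $m-p$ barrier steps, every root of $\Psi$ is at most
$$R-(m-p)\kappa\le\frac{2v}R+\frac{pR}m\le\Delta.$$
Applying the same argument to $-\rho_l$ shows that all roots lie in $[-\Delta,\Delta]$.

If $|\bar c|\ge2\Delta$, then $\Psi(\bar c)\ge(\bar c/2)^p$, because $p$ is even. Otherwise $|\Psi(\bar c)|\le(3\Delta)^p$, so
$$\bar c^{\,p}-2^p\Psi(\bar c)\le(2^p+6^p)\Delta^p\le(8\Delta)^p.\qquad□$$

### B.2 Proof of Main Theorem

**Proof of Theorem 1.** Work on the event of Lemma 2, which does not refer to a comparator. Put $\bar g=\frac1m\sum_tg_t$. Fix $\|u\|\le1$ and let $c_l=\langle u,g_l\rangle$.

Condition a uniform subset of $[m]$ on its largest element $t$. Its other elements form a uniform subset of $[t-1]$. Thus (B.4) gives $|\mathbb EU_2(c)|\le\eta$ and $|\mathbb EU_p(c)|\le\eta$.

Since $\bar c^{\,2}=v/m+(1-1/m)U_2(c)$ and $\mathbb Ev\le1$,
$$\mathbb E\langle u,\bar g\rangle^2\le\frac1m+\eta. \tag{B.5}$$

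Next let $u=d_j$. We have $|c_l|\le|\langle d_j,x_l\rangle|$, and the inputs are independent given $P$. Admissibility and Markov's inequality give, for $a>0$,
$$\Pr\{mv\ge4(m\ln2+a)\}\le e^{-a},\qquad\Pr\{M^2\ge4(\ln(2m)+a)\}\le e^{-a}.$$
Hence $\|\sqrt v\|_{L_p}\le C$ and $\|M\|_{L_p}\le C\sqrt{p+\ln m}$. The condition $m\ge p^2$ implies $p(p+\ln m)\le2m$, so $\|\Delta\|_{L_p}\le C\sqrt{p/m}$. Lemma 3 yields
$$\|\langle d_j,\bar g\rangle\|_{L_p}\le2\eta^{1/p}+C\sqrt{p/m}. \tag{B.6}$$

Given $P$, the predictor $F_t$ is independent of sample $t$. Convexity and (B.4) therefore give
$$\mathbb E\mathcal L_P(\hat\theta)-\mathbb E\mathcal L_P(\theta_P)\le\frac1m\sum_t\mathbb E\langle g_t,F_t-\theta_P\rangle\le\eta+\mathbb E|\langle\bar g,\theta_P\rangle|.$$
Finally,
$$\mathbb E|\langle\bar g,\theta_P\rangle|\le r_w\|B^\top\bar g\|_{L_2}+r_a\Big(\sum_{j=1}^N\mathbb E\langle d_j,\bar g\rangle^p\Big)^{1/p}.$$
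Apply (B.5) to the columns of $B$ and (B.6) to the atoms. This proves (3.3). □

**Proof of Corollary 1.** For a large constant $C'$, take
$$m=\Big\lceil\frac{C'(k+spN^{2/p})}{\varepsilon^2}\Big\rceil+p^2,\qquad\eta=\min\Big\{\frac{\varepsilon^2}{C'k},\ \frac1N\Big(\frac{\varepsilon}{C'\sqrt s}\Big)^p\Big\}.$$
Then the excess in (3.3) is at most $\varepsilon$. The cost bound follows from $k\le d$ and $s/\varepsilon\ge2$.

For part 1, choose $p=2\lceil\ln N/(\delta\ln(s/\varepsilon))\rceil$. Then
$$p=O(\delta^{-1}\log N),\qquad N^{2/p}\le(s/\varepsilon)^\delta,\qquad(s/\varepsilon)^p\le(s/\varepsilon)^2N^{2/\delta}.$$
For part 2, choose $p=2\lceil\ln N\rceil$. □

**Proof of Corollary 2.** Draw the training clients uniformly with replacement. The probability of a repeated client is at most $n_0^2/(2n)\le1/200$. Without a repeat, the first $2m$ samples of each client suffice for training. Every client then adapts on its last $m$ samples. □

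**Proof of Corollary 3.** Write $\bar y=[y]_Y$. Let $\ell(t,y)=(t-\bar y)^2/(4Y)$ for $|t|\le Y$, extended by tangent lines outside this interval. This loss satisfies Assumption 2, and
$$([t]_Y-\bar y)^2\le4Y\ell(t,y)\le(t-\bar y)^2.$$
Corollary 1 gives
$$\big\|[\langle\hat\theta,x\rangle]_Y-\bar y\big\|_{L_2}^2\le\big\|\langle\theta_P,x\rangle-\bar y\big\|_{L_2}^2+4Y\varepsilon.$$
Take square roots and apply the triangle inequality on each side. □

**Proof of Corollary 4.** The density bound implies Assumption 1. The coefficient vector $d_j$ of $f_j$ satisfies $\|d_j\|=\|f_j\|_{L_2(\mu)}\le1$ and $|\langle d_j,x\rangle|\le1$, so the dictionary is admissible. Rescaling the features multiplies $w_P$ and $a_P$ by $\sqrt{c_0}$. □

### B.3 Proof of the Lower Bound

Put $b=\Gamma p$. We need a distribution $\nu$ on $\mathbb R^b$ that matches the moments of $\mathcal N(0,I_b)$ through degree $p$ and has small support.

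The $p$-point Gauss–Hermite rule matches standard normal moments through degree $2p-1$, with nodes in $[-2\sqrt p,2\sqrt p]$. Apply Carathéodory's theorem to its $b$-fold product. This gives such a $\nu$ with at most $\binom{b+p}{p}\le(6\Gamma)^p$ support points, each satisfying $\|\xi\|^2\le4pb$.

The next lemma shows that a Gaussian head hides one copy of $\nu$.

**Lemma 4.** *Let $V\in\mathbb R^{(s+b)\times b}$ have uniformly random orthonormal columns. Let $\mu_V$ be the law of $V\xi+g$, where $\xi\sim\nu$ and $g\sim\mathcal N(0,I-VV^\top)$ are independent. Let $\mu_0$ be standard Gaussian. Under the parameter conditions of Theorem 2, every measurable $\varphi$ with $|\varphi|\le1$ satisfies*
$$\mathbb E_V\Big(\int\varphi\,d\mu_V-\int\varphi\,d\mu_0\Big)^2\le2s^{-p/4}.$$

**Proof of Lemma 4.** Let $\mathcal H_j$ be the normalized Hermite tensors and $T_j=\mathbb E_\nu\mathcal H_j(\xi)$. Moment matching gives $T_j=0$ for $1\le j\le p$.

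For $0<\rho<1$, smooth $X\sim\mu_V$ to $\rho X+\sqrt{1-\rho^2}\,g'$, with $g'$ an independent standard Gaussian. Its density with respect to $\mu_0$ is
$$L_V=\sum_{j\ge0}\rho^j\langle V^{\otimes j}T_j,\mathcal H_j\rangle.$$
Let $V'$ be an independent copy of $V$, and put $t=\|V^\top V'\|$. In $L_2(\mu_0)$,
$$|\langle L_V-1,L_{V'}-1\rangle|\le K(t):=\sum_{j>p}t^j\|T_j\|_F^2.$$
Mehler's formula states that
$$\sum_{j\ge0}t^j\|\mathcal H_j(\xi)\|_F^2=(1-t^2)^{-b/2}\exp\Big(\frac{t\|\xi\|^2}{1+t}\Big).$$
By Jensen's inequality, $K(t)\le(1-t^2)^{-b/2}\exp(4pbt/(1+t))$.

Set $t_0=1/(4pb)$ and $W=e^4t^2/((1-t^2)t_0^2)$. Then $K(t_0)\le3$. If $t\le t_0$, we have $K(t)\le3(t/t_0)^p\le W^{p/2}$. If $t>t_0$, then $W\ge e^4/(1-t^2)$, so $K(t)\le W^{pb/2}$. In both cases,
$$K(t)^2\le W^p+W^{pb}.$$

By rotation invariance, we may take $V$ to be the first $b$ coordinate vectors. Generate the span of $V'$ from a standard Gaussian matrix with blocks $G_1\in\mathbb R^{b\times b}$ and $G_2\in\mathbb R^{s\times b}$. Then
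$$\frac{t^2}{1-t^2}=\max_{a\ne0}\frac{\|G_1a\|^2}{\|G_2a\|^2}\le\|G_1\|_F^2\operatorname{tr}\big((G_2^\top G_2)^{-1}\big).$$
The two factors are independent. The first has law $\chi^2_{b^2}$, and each diagonal entry of the inverse has law $1/\chi^2_{s-b+1}$. Since $pb\le b^2$, the chi-square moment formulas give
$$\|\chi^2_{b^2}\|_{L_{pb}}\le3b^2,\qquad\|1/\chi^2_{s-b+1}\|_{L_{pb}}\le\frac1{s-b+1-2pb}\le\frac2s.$$
Thus $\|W\|_{L_{pb}}\le Cb^7/s\le s^{-1/2}$ for large $s$, and $\mathbb EK(t)^2\le2s^{-p/2}$.

The operator $\mathbb E_V[(L_V-1)\otimes(L_V-1)]$ has squared Hilbert–Schmidt norm at most $\mathbb EK(t)^2$. Therefore
$$\mathbb E_V\langle L_V-1,\varphi\rangle^2\le2s^{-p/4},$$
uniformly in $\rho$. For continuous $\varphi$, let $\rho\to1$ and use dominated convergence. For measurable $\varphi$, approximate in $L_2(\mu_0+\mathbb E_V\mu_V)$ by continuous functions bounded by one. Jensen's inequality shows that the left side of the claimed bound converges. □

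**Proof of Theorem 2.** For an orthogonal $d\times d$ matrix $Q$, let $\Pi_Q$ be the population with standard Gaussian inputs, labels $y=\langle\theta,x\rangle$, and
$$\theta=d^{-1/2}Q(g,\xi_1,\dots,\xi_s),\qquad g\sim\mathcal N(0,I_s),\quad\xi_i\sim\nu,$$
where all blocks are independent.

Let $B$ be the first $s$ columns of $Q$. To form $D$, place each normalized nonzero support point of $\nu$ in each of the $s$ residual blocks and apply $Q$. Pad with zero columns to reach $N$. Then $D$ is admissible, $B^\top D=0$, each $a_P$ is $s$-sparse, and $\mathbb E\|w_P\|^2+\mathbb E\|a_P\|^2=1$. Moment matching also gives $\mathbb Ey^2=1$ and $\mathbb Ey^4=3(1+2/d)\le9$.

Draw $Q$ from Haar measure. Let $\Pi_0$ be the population with $\theta\sim\mathcal N(0,I/d)$. By taking its conditional expectation, we may treat any query as a function $\varphi$ of $\theta$ bounded by one.

Replace $\xi_1,\dots,\xi_s$ by Gaussians one at a time. At step $i$, note that $Q$ has the same law as $QO$, where $O$ is an independent Haar orthogonal map on the head coordinates and block $i$. Condition on $Q$ and average over the other blocks. Lemma 4 then bounds the root mean square change in the query's mean by $2s^{-p/8}$. Summing over the steps,
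$$\big\|\mathbb E_{\Pi_Q}\varphi-\mathbb E_{\Pi_0}\varphi\big\|_{L_2(Q)}\le2s^{1-p/8}\le s^{-p/16}.$$

Answer every query by its mean under $\Pi_0$. The resulting transcript and rule are independent of $Q$. By Markov's inequality and a union bound, all these answers are valid for $\Pi_Q$ except with probability $Js^{-p/8}/\tau^2\le1/100$.

It remains to bound the error of this rule. After averaging over $Q$, the law of $\theta$ is orthogonally invariant. Let $\theta_\perp$ be its component orthogonal to the new client's $m$ inputs. Then
$$\mathbb E\|\theta_\perp\|^2=1-m/d\ge1/2.$$
Changing the sign of $\theta_\perp$ preserves the joint law and leaves the observed data unchanged. It therefore leaves the prediction $\hat y$ unchanged. For at least one of the two signs, $|\hat y-y|\ge|\langle\theta_\perp,x\rangle|$. Hence
$$\mathbb E\min\{(\hat y-y)^2,\langle\theta_\perp,x\rangle^2\}\ge\tfrac14.$$

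Given $Q$ and the protocol's random seed, the conditional expectation of this minimum lies in $[0,1]$. It is therefore at least $1/10$ with probability at least $(1/4-1/10)/(9/10)=1/6$.

With probability at least $1/6-1/100>0.15$, the answers are valid and the mean squared error is at least $1/10$. Consider the oracle that gives the $\Pi_0$ answer whenever it is valid, and the exact answer otherwise. By averaging, some fixed $Q$ has failure probability at least $0.15$ against this oracle. □
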